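# Exploration Is Hard Even When Every Greedy Policy Has a Linear Value Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Reinforcement Learning (RL) with linear or kernel models usually assume closure under Bellman backups, or that the values of all policies are realizable. With a generative model much less is needed: policy iteration runs in polynomial time as soon as the values of *greedy* policies are realizable. We ask: *what does it cost to give up the generative model under this assumption?* The cost in samples is polynomial. We prove that the cost in computation is not, even when the reward is known and the learner may reset to any visited state. When actions are accessed through a maximization oracle, exponentially many calls are necessary, unconditionally and under exact realizability. When polynomially many actions are listed explicitly and realizability holds up to an arbitrarily small inverse polynomial, an efficient learner would give an efficient quantum algorithm for worst-case lattice problems.

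## 1 INTRODUCTION

RL with function approximation is tractable only under some link between the function class and the Markov Decision Process (MDP). Two questions recur: how weak can this link be, and how much is lost when the learner must reach states by itself instead of querying a *generative model*? Kayal et al. (2025) study the second question for kernel-based, reward-free RL. Their sample complexity bounds with and without a generative model differ by one factor of the episode length $H$. They assume kernel-structured transitions and *optimistic closure*, and note that realizability of the optimal value function does not appear to suffice.

Between these assumptions lies the condition that makes least squares policy iteration (Lagoudakis and Parr, 2003) well specified: every policy that is greedy for a function in the class has its action-value function in the class. We call this *greedy realizability*. With a generative model it yields a polynomial-time algorithm. This paper answers the following question: *Does the assumption that makes policy iteration efficient also make exploration efficient?*

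Existing results point towards a positive answer. Greedy realizability generalizes two standard assumptions, and neither needs a generative model. Under linear Bellman completeness, polynomial-time online learning was achieved for constantly many actions by Golowich and Moitra (2024), and for general finite action sets by Fan (2026). When all policies have linear values, polynomially many online episodes suffice (Weisz et al., 2023), and resets to visited states give polynomial time (Yin et al., 2022). Appendix A gives a detailed comparison, including earlier hardness results.

We show that the answer is negative, already for the linear kernel in dimension $d$. Both results hold with resets, a known reward and constant accuracy.

- If action sets are accessed through a maximization oracle, every learner needs $\exp(\Omega(d^{1/5}))$ queries. Realizability is exact and no complexity assumption is made (Theorem 3).
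- If each state lists its polynomially many actions and their features, no polynomial-time learner exists unless worst-case lattice problems have efficient quantum approximation algorithms. Here the realizability error can be any prescribed inverse polynomial (Theorem 4 and Corollary 1).

The same instances are solved in polynomial time with a generative model, and with polynomially many online episodes if computation is free (Propositions 1 and 2). The difficulty is therefore purely the computation needed to explore. To our knowledge, this is the first such separation for linear value functions with given features.

In the hard MDPs, an informed policy multiplies a hidden score by a factor slightly above one at every step. An uninformed policy increases it only additively. The main technical result, Theorem 1, constructs action sets for which the multiplicative effect is linear under *every* greedy policy, yet undetectable while the score is small.

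Section 2 formulates the problem, Section 3 describes the construction, and Section 4 states the results. Proofs are in Appendices B to E.

## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Episodic MDP

An MDP has steps $h\in[H]$, an initial distribution, transition distributions $P_h$, and known rewards $r_h\in[0,1]$. For a policy $\pi$, let $Q_h^\pi(s,a)$ be the expected total reward from step $h$ after playing $a$ in $s$. Let $V^\pi$ be the expected reward of an episode, and $V^\star=\sup_\pi V^\pi$. A policy is *$\epsilon$-optimal* if $V^\pi\ge V^\star-\epsilon$.

Each pair has a feature vector $\phi_h(s,a)\in\mathbb R^d$ of norm at most one. The features available at a state form a compact set, presented in one of two ways.

- **Explicit actions.** A visited state displays its $A$ feature vectors.
- **Oracle actions.** A visited state is an opaque label. The learner may test whether a vector is available there, and may submit $w$ to obtain the available vector maximizing $\langle\cdot,w\rangle$.

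### 2.2 Greedy Realizability

For $w=(w_1,\dots,w_H)$, the *greedy policy* $\pi_w$ maximizes $\langle\phi_h(s,a),w_h\rangle$ at step $h$. Throughout, ties go to the lexicographically largest vector.

**Assumption 1 (Greedy Realizability).** For every $w$ and $h$ there is $\theta$ with $\|\theta\|\le B$ and
$$\sup_{s,a}\big|Q_h^{\pi_w}(s,a)-\langle\phi_h(s,a),\theta\rangle\big|\le\zeta .$$

We take $B\ge1$. Realizability for all policies implies Assumption 1. Linear Bellman completeness with linear rewards also makes every $Q^{\pi_w}_h$ linear, by taking iterated directional derivatives of $w\mapsto P_h\max_a\langle\phi_{h+1}(\cdot,a),w\rangle$ (cf. Golowich and Moitra, 2024).

### 2.3 Access Models

An *online* learner runs episodes. A learner *with resets* may also act from any state it has seen. A learner with a *generative model* may act from any state.

To use a generative model one needs informative query points. An *anchor set with constant $C_0\ge1$* consists, for each step, of at most $d$ pairs such that every feature vector is a combination of theirs with coefficients of $\ell^1$ norm at most $C_0$. In our lower bounds the learner is given an anchor set too.

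A learner's running time and query count include executing its output policy for one episode. We use real arithmetic with sampling from one-dimensional distributions.

### 2.4 Continuous Learning with Errors

Fix $\gamma=\sqrt{8\pi n}$ and $0<\beta\le1/n$. The problem $\mathrm{CLWE}_\beta$ supplies independent samples $(X,Y)$ with $X\sim\mathcal N(0,I_n)$ and asks to distinguish two cases.

- **Planted:** $Y=\gamma\langle\nu,X\rangle+\mathcal N(0,\beta^2)\bmod 2\pi$, for one uniformly random unit vector $\nu$.
- **Null:** $Y$ is uniform modulo $2\pi$ and independent of $X$.

We use the following theorem of Bruna et al. (2021), whose parameters are ours divided by $\sqrt{2\pi}$.

**Fact 1.** Let $1/\beta$ be polynomially bounded. If a polynomial-time algorithm solves $\mathrm{CLWE}_\beta$ with inverse-polynomial advantage, then GapSVP and SIVP on all $n$-dimensional lattices can be approximated within $\tilde{\mathcal O}(n/\beta)$ in quantum polynomial time.

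From now on, $n$ is sufficiently large.

## 3 CONSTRUCTION DESCRIPTION

### 3.1 Keys, Menus and Gadgets

Let $E=(\mathbb R^{n+1})^N$, viewed as $N$ blocks. For $j\in[N]$ and a unit vector $\nu\in\mathbb R^n$, the *key* $\theta(j,\nu)\in E$ equals $(1,\nu)/\sqrt2$ in block $j$ and zero elsewhere. The *load* of $m\in E$ on block $j$ is $\max_\nu\langle m,\theta(j,\nu)\rangle$. We call $m$ *light* if $\|m\|\le2$, its inner product with every key lies in $[0,1]$, and its $N$ loads sum to at most $2$.

A *menu* is a nonempty compact set $M\subset E$. We write $M[w]$ for its maximizer of $\langle\cdot,w\rangle$.

**Definition 1 (Gadget).** A gadget with gain $\Delta\in(0,1]$, size $K$ and error $\zeta$ assigns to every $N$ and every key $\theta$ three distributions over menus, $\mathcal G_0,\mathcal G_1,\mathcal G_\star$. With $v_b(w)=\mathbb E_{M\sim\mathcal G_b}\langle M[w],\theta\rangle$, they satisfy:

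- **(G1)** Menus from $\mathcal G_0$ and $\mathcal G_1$ contain only light vectors, and $v_0(\theta)\ge0.7$.
- **(G2)** Vectors in menus from $\mathcal G_\star$ satisfy $\|m\|\le K$ and $\langle m,\theta\rangle\le1$. Moreover $v_\star\ge0$ and $v_\star(\theta)=1$.
- **(G3)** $|v_1(w)-v_0(w)-\Delta v_\star(w)|\le\zeta$ for all $w\in E$.

### 3.2 The MDP Built from a Gadget

Take a gadget with $K^2\Delta=\mathcal O(\sqrt n)$. Set
$$N=\lceil24n/\Delta\rceil,\quad L=n^2N,\quad H=L+1,\quad R=12n^2,\quad \rho=\Delta/R,\quad \bar\rho=\rho+\tfrac32K^2\rho^2 .$$
Let $U_0=0$ and $U_{h+1}=(1+\bar\rho)U_h+1$.

The secret is $\boldsymbol\theta=(1,\theta_1,\dots,\theta_L)$, where the $\theta_h=\theta(j_h,\nu_h)$ are independent uniform keys. A *record* is a vector $\mathbf m=(m_0,m_1,\dots,m_L)\in\mathbb R\times E^L$, and its *score* is $u=\langle\mathbf m,\boldsymbol\theta\rangle$. Let $\mathcal R_h$ be the set of records whose entries have norm at most $2U_h$, vanish after slot $h$, and give a score in $[0,U_h]$ for *every* possible secret.

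A state at step $h\le L$ is a compact subset of $\mathcal R_h$. An action picks one of its records $\mathbf m$ and has feature
$$\phi_h=(1,\mathbf m/U_h)/\sqrt{4H+1},\qquad d=2+LN(n+1).$$
Suppose that the chosen record has score $u$ and that $h<L$. The next state is generated from the gadget with key $\theta_{h+1}$.

- **Small score, $u\le R$.** Draw $M$ from $\mathcal G_1$ with probability $u/R$, and from $\mathcal G_0$ otherwise. The next state consists of $\mathbf m$ with an element of $M$ inserted in slot $h+1$.
- **Large score, $u>R$.** Draw $M_0\sim\mathcal G_0$ and $M_\star\sim\mathcal G_\star$. The next state consists of the records with
$$m_0=\tfrac23u,\qquad m_{h+1}\in\tfrac13u\,\theta_{h+1}+M_0+\rho uM_\star ,$$
and all other entries zero.

The initial state is drawn as a successor of the zero record. From step $L$ the MDP moves to *win* with probability $u/U_L$, and otherwise to *lose*. These two states have features $(1,0,\dots,0)$ and $0$. The only nonzero reward is $1$ at *win*. The state space, features and rewards do not depend on the secret.

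### 3.3 Two Gadgets

#### 3.3.1 Gadget with an Oracle

Let $C\subset E$ be the convex set of vectors whose block norms sum to at most $1$ and whose inner products with all keys are nonnegative. The *cap gadget* uses the deterministic menus
$$M_1=C,\qquad M_0=C\cap\{\langle\cdot,\theta\rangle\le0.9\},\qquad M_\star=10\big(C\cap\{\langle\cdot,\theta\rangle\ge0.9\}-0.9\,\theta\big).$$

#### 3.3.2 Gadget without an Oracle

An explicit description of $M_0$ would reveal $\theta$. The *lattice gadget* instead places the cap in the average of many small random menus. Let $\theta=\theta(j,\nu)$, $\vartheta=(1,\nu,0)/\sqrt2\in\mathbb R^{n+2}$ and $\Omega=\sqrt2\gamma n^2$.

**A pseudorandom vector.** Given a source of samples $(X,Y)$, run the following sampler.

1. Let $\alpha$ be $1$ plus the sum of $n$ independent uniform variables on $[0,n^{-2}]$. Put $\gamma'=\sqrt2\gamma/\alpha$.
2. Draw samples until one is accepted, accepting each with probability $e^{-(\alpha^2-1)\|X\|^2/2}$.
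3. Draw a phase $\Psi$ from $\mathsf U+\frac{\gamma'}{3\Omega}(\delta_0-D\,\mathsf U)$. Here $\mathsf U$ is uniform modulo $2\pi$ and $D(y)=\sum_{|k|\le\Omega/\gamma'}e^{\mathrm iky}$. This is a probability measure because $|D|\le3\Omega/\gamma'$.
4. Draw $X_0$ from $\{t:\gamma t/\alpha\equiv\Psi-Y \bmod 2\pi\}$ with weights proportional to $e^{-t^2/2}$. Output $(X_0,\alpha X,X')$, with an independent $X'\sim\mathcal N(0,1)$.

Let $\mu_\nu$ be the output law on planted samples with secret $\nu$. Write $\mathcal N$ for the standard Gaussian on $\mathbb R^{n+2}$.

**The menus $\mathcal G_0$ and $\mathcal G_1$.** Take vectors $x_1,\dots,x_N\in\mathbb R^{n+2}$ and bits $\eta_1,\dots,\eta_N$. Put $\hat x_i=x_i/(16\sqrt n)$ if $\|x_i\|\le4\sqrt n$, and $\hat x_i=0$ otherwise. For $w\in E$ with blocks $w_i$, let $c_i$ be the first coordinate of $w_i$, and define
$$p_i=c_i+\tfrac18|\langle\hat x_i,(w_i,0)\rangle|,\qquad \tau_i=\max\{0,\max_{l\ne i}p_l\},\qquad \bar w_i=(w_i,\tau_i),$$
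$$z_i=\langle\hat x_i,\bar w_i\rangle,\qquad e_i=c_i-2\tau_i,\qquad
f_i=c_i+\tfrac38\tau_i+\tfrac18\begin{cases}\max\{|z_i|,e_i\},&\eta_i=0,\\ |z_i|+\max\{e_i,0\},&\eta_i=1.\end{cases}$$
The function $F(w)=\max_if_i$ is a maximum of at most $8N^2$ linear forms (Appendix B). The menu lists their coefficient vectors.

Under the *null law* $\mathcal G_\varnothing$, all $x_i\sim\mathcal N$ and all bits are uniform, independently. For $b\in\{0,1\}$, the law $\mathcal G_b$ is the same, except that $x_j\sim\mu_\nu$ when $\eta_j\ne b$.

**The menu $\mathcal G_\star$.** For $\lambda>0$, let
$$q(\lambda)=\frac{e^{-(\lambda-\Omega)^2/2}-e^{-(\lambda+\Omega)^2/2}}{\pi\lambda},\qquad q_0=\int_0^\infty q .$$
Independently draw $\lambda$ with density $q/q_0$, the arrival times $\Lambda_1<\Lambda_2<\cdots$ of a unit-rate Poisson process, and standard Gaussians $g_1,g_2,\dots$ in $\vartheta^\perp$. Put $b_i=\lambda g_i/\sqrt{\Lambda_i}$ and
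$$\mathcal B=\{\vartheta,0,b_1,\dots,b_{20n^2}\}.$$
This is a pyramid with apex $\vartheta$. If $\lambda>2\Omega$, or one of these $g_i$ has norm above $4\sqrt n$, use $\mathcal B=\{\vartheta,0\}$.

Let $\chi$ be the constant multiple of $\min\{1,\sqrt{\Lambda_1}\}$ with $\mathbb E[1/\chi]=1$. Then $\chi\le1+\int_0^1y^{-1/2}dy=3$. Reweight the distribution by the density $1/\chi$, and put $\mathcal B'=\chi\mathcal B+(1-\chi)\vartheta$. Its points have norm at most $K_0=25\Omega\sqrt n$. The menu lists the linear forms whose maximum is
$$\max_{b\in\mathcal B'}\langle b,\bar w_j\rangle+K_0\tau_j ,$$
where $\tau_j$ is built from fresh $x_i\sim\mathcal N$, $i\neq j$.

## 4 ANALYSIS OF THE COMPUTATIONAL COMPLEXITY

### 4.1 Gadgets and Realizability

**Theorem 1 (Gadgets).**

(a) The cap gadget satisfies Definition 1 with $\Delta=0.1$, $K=19$ and $\zeta=0$.

(b) The lattice gadget satisfies Definition 1 with $\Delta=\Theta(n^{-11/2})$, $K=\Theta(n^3)$ and $\zeta=\beta+2^{-n/2}$. Given $j$ and planted samples, $\mathcal G_0$ and $\mathcal G_1$ can be sampled in expected time $\mathrm{poly}(n,N)$. On null samples, both procedures output a law within total variation distance $2^{-n}$ of $\mathcal G_\varnothing$.

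**Proof sketch.** The difference $\mathcal N-\mu_\nu$ contains essentially only frequencies above $\Omega$ along $\vartheta$. A projection onto $\bar w_j$ erases them unless $\bar w_j$ is almost parallel to $\pm\vartheta$. Near $-\vartheta$, the bit $\eta_j$ has no effect. Near $+\vartheta$, the frequencies add up to a positive mixture of functions $e^{-\lambda^2\kappa^2/2}$, where $\kappa$ is the tangent of the angle to $\vartheta$. This mixture is also the probability that the apex of the Poisson pyramid is the greedy choice.

**Theorem 2 (Realizability).** Suppose that $\zeta=o(1)$. For every secret, the MDP of Section 3.2 is well defined, satisfies Assumption 1 with error $\zeta$ and $B=3H$, and has $V^\star\ge2/3$. It has an explicit anchor set with constant $8d$ that does not depend on the secret.

### 4.2 Lower Bounds

A learner *succeeds* if it returns a $\frac12$-optimal policy with probability at least $2/3$. The probability includes the draw of the secret.

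**Theorem 3 (Oracle Actions).** The cap gadget gives MDPs with $d=\mathcal O(n^5)$, $H=\mathcal O(n^3)$, $B=3H$ and $\zeta=0$. Every successful learner with resets makes at least $e^{n/32}/27$ transition queries and oracle calls in total.

**Theorem 4 (Explicit Actions).** The lattice gadget gives MDPs with $d,H,A\le n^{22}$, $B=3H$ and $\zeta=\beta+2^{-n/2}$. A successful learner with resets and running time $T\le2^{n/2}$ yields an algorithm for $\mathrm{CLWE}_\beta$ with expected running time $T\cdot\mathrm{poly}(n)$ and advantage at least $1/(10H)$.

**Corollary 1.** Assume that GapSVP cannot be approximated within any polynomial factor in quantum polynomial time. Then for every constant $c$, no learner with resets succeeds in time $\mathrm{poly}(d,H,A,B)$ on all MDPs with explicit actions that satisfy Assumption 1 with $\zeta\le(dHAB)^{-c}$.

The corollary follows from Theorem 4 and Fact 1 by taking $\beta$ to be a sufficiently small inverse polynomial.

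**Remark 1.** The reward is known in advance, so both lower bounds also apply to reward-free RL. They further show that the guarantee of Yin et al. (2022) for learning with resets cannot be extended from all-policy realizability to greedy realizability.

### 4.3 Upper Bounds for Comparison

The next two statements adapt known arguments (Lattimore et al., 2020; Jiang et al., 2017; Weisz et al., 2023). They are included to locate the source of the hardness.

**Proposition 1.** Let Assumption 1 hold with $\zeta\le\epsilon/(10C_0H)$. Given a generative model and an anchor set with constant $C_0$, an $\epsilon$-optimal policy can be found with probability $1-\delta$ using $\mathrm{poly}(d,H,C_0,1/\epsilon,\log(1/\delta))$ operations and greedy action selections.

**Proposition 2.** Let Assumption 1 hold with $\zeta\le\epsilon/\tilde{\mathcal O}(dH^2)$. An online learner with unlimited computation finds an $\epsilon$-optimal policy with probability $1-\delta$ using $\mathrm{poly}(d,H,B,1/\epsilon,\log(1/\delta))$ episodes.

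## 5 CONCLUSION

Under greedy realizability, removing the generative model costs polynomially many samples but superpolynomial computation, and resets do not help. Efficient exploration therefore needs more structure than policy iteration does.

The two lower bounds have complementary limitations. Theorem 3 is exact but uses black-box action sets. Theorem 4 uses explicit actions but has a positive realizability error. We do not prove hardness for explicit actions with $\zeta=0$, or for a constant number of actions.

## References

- Bruna, J., Regev, O., Song, M. J., and Tang, Y. (2021). Continuous LWE. *STOC*.
- de Haan, L. (1984). A spectral representation for max-stable processes. *Annals of Probability*.
- Diakonikolas, I., Kane, D., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Fan, C. (2026). Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768.
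- Golowich, N. and Moitra, A. (2024). Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. *COLT*.
- Golowich, N., Moitra, A., and Rohatgi, D. (2024). Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. *FOCS*.
- Gupte, A., Vafa, N., and Vaikuntanathan, V. (2022). Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS*.
- Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J., and Schapire, R. (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
- Jin, C., Yang, Z., Wang, Z., and Jordan, M. (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Kane, D., Liu, S., Lovett, S., and Mahajan, G. (2022). Computational-statistical gap in reinforcement learning. *COLT*.
- Karimi, S. and Tan, X. (2025). Computational hardness of reinforcement learning with partial $q^\pi$-realizability. *NeurIPS*.
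- Kayal, A., Vakili, S., Toni, L., and Bernacchia, A. (2025). Near-optimal sample complexity in reward-free kernel-based reinforcement learning. *AISTATS*.
- Ke, Y., Zhang, Z., and Wang, R. (2026). Frozen policy iteration: Computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. arXiv:2603.00716.
- Lagoudakis, M. and Parr, R. (2003). Least-squares policy iteration. *JMLR*.
- Lattimore, T., Szepesvári, C., and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Mhammedi, Z. (2024). Sample and oracle efficient reinforcement learning for MDPs with linearly-realizable value functions. arXiv:2409.04840.
- Weisz, G., Amortila, P., and Szepesvári, C. (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*.
- Weisz, G., György, A., and Szepesvári, C. (2023). Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. *NeurIPS*.
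- Yin, D., Hao, B., Abbasi-Yadkori, Y., Lazić, N., and Szepesvári, C. (2022). Efficient local planning with linear function approximation. *ALT*.

## A Related Work

### A.1 Comparison to the Existing Work

Kane et al. (2022) prove computational hardness when only $Q^\star$ and $V^\star$ are linear. Karimi and Tan (2025), the closest work, prove hardness when values are linear for a class of greedy or softmax policies defined through a separate feature map. In Assumption 1, policies and values share one feature map. This makes the problem easy with a generative model, so a lower bound must come from exploration alone. Golowich, Moitra and Rohatgi (2024) give a cryptographic separation between exploration and regression in block MDPs, where the representation must be learned.

Several ingredients come from earlier work. Hiding a direction in a nearly Gaussian law follows Diakonikolas et al. (2017) and Bruna et al. (2021). Rejection sampling and discrete Gaussian lifting are standard in that literature (Gupte et al., 2022). The Poisson pyramid uses the classical representation of Fréchet laws (de Haan, 1984). Exponentially small reward signals appear in Weisz et al. (2021). The observation that realizability leaves room for nonlinear dynamics when action differences carry no value is due to Weisz et al. (2023).

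### A.2 Literature Review

| Assumption | Polynomial time without a generative model |
|---|---|
| Linear MDP | Yes (Jin et al., 2020) |
| Linear Bellman completeness | Yes (Golowich and Moitra, 2024; Fan, 2026) |
| All policies realizable | With resets (Yin et al., 2022), deterministic transitions (Ke et al., 2026), or a classification oracle (Mhammedi, 2024) |
| **Greedy policies realizable (this work)** | **No, even with resets (Theorems 3 and 4)** |

## B Proof of Theorem 1

### B.1 The Cap Gadget

Vectors in $C$ are light. Keys have nonnegative inner products with each other, so $C$ contains the segment $[0,\theta]$. This gives (G1) and (G2).

For (G3), cut $C$ by the hyperplane $\langle\cdot,\theta\rangle=0.9$. The part containing $C[w]$ has maximizer $C[w]$. The maximizer of the other part lies on the hyperplane, since otherwise a small step towards $C[w]$ would improve it. The inner products of the two maximizers with $\theta$ therefore sum to $v_1(w)+0.9$. This is the identity $v_1=v_0+0.1\,v_\star$. ∎

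### B.2 The Lattice Gadget

We write $\approx$ for equality up to $\mathrm{poly}(n)2^{-n}$, uniformly in $w$, $N$ and $\beta$.

**Step 1: The menus.** Put $y_i=\langle\hat x_i,(w_i,0)\rangle$, and let $\hat x_i''$ be the last coordinate of $\hat x_i$. Note that $\|\hat x_i\|\le1/4$. The function $f_i$ is a maximum of at most four expressions
$$\Big(1+\frac k8\Big)c_i+\frac\varepsilon8y_i+\frac{3+\varepsilon\hat x_i''-2k}8\,\tau_i,\qquad \varepsilon\in\{0,\pm1\},\ k\in\{0,1\}.$$
The coefficient of $\tau_i$ lies in $(0,13/32]$. Also, $\tau_i$ is the maximum of the $2N-1$ forms $0$ and $c_l\pm y_l/8$, $l\ne i$. Hence $F$ is a maximum of at most $8N^2$ forms, each of norm at most $2$ and supported on at most two blocks.

At any key in block $i$, we have $c_i=1/\sqrt2$ and $|y_i|\le1/4$. So every form takes values in $[0,1]$ on keys, and its coefficient vector is light. Since $F(\theta)\ge1/\sqrt2$, (G1) holds.

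In $\mathcal G_\star$, the coefficient of $\tau_j$ lies in $[0,2K_0]$. So the menu has $\mathcal O(n^2N)$ vectors, of norm at most $K=4K_0$. Their inner products with $\theta$ are $1$ and $1-\chi$. This gives (G2), except for $v_\star\ge0$, which follows from Steps 5 and 6.

**Step 2: The effect of one bit.** Let $F^0$ and $F^1$ denote $F$ with $\eta_j=0$ and $\eta_j=1$. We claim that
$$F^1-F^0=\tfrac18\min\{|z_j|,\max\{e_j,0\}\}.\tag{1}$$
The right side is the change in $f_j$, and no other $f_i$ depends on $\eta_j$. It vanishes if $e_j\le0$. So it suffices to show that $F=f_j$ whenever $e_j>0$.

In that case $p_j>2\tau_j\ge0$. For $i\neq j$ this gives $p_i<p_j/2$, $\tau_i=p_j$ and $e_i<0$. Therefore
$$f_i\le p_i+\tfrac{13}{32}p_j<p_j,\qquad f_j\ge c_j+\tfrac18\big(3\tau_j+|y_j|-\tfrac14\tau_j\big)\ge p_j ,$$
which proves (1).

Until Step 6, we assume that $w$ almost surely has a unique maximizer under each of the three laws, and that $w_j$ is neither parallel nor orthogonal to $(1,\nu)$. By Fubini's theorem, this holds for almost every $w$. Then $\langle M[w],\theta\rangle$ is the right derivative of $\max_{m\in M}\langle m,\cdot\rangle$ at $w$ in direction $\theta$.

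Condition on the blocks $i\ne j$. As $w$ moves along $\theta$, $\tau_j$ stays fixed and $\bar w_j$ moves along $\vartheta$. By (1) and the definition of $\mathcal G_b$,
$$v_1(w)-v_0(w)=\tfrac1{16}\,\mathbb E\big[\mathbb E_{x_j\sim\mathcal N}G-\mathbb E_{x_j\sim\mu_\nu}G\big],\tag{2}$$
where $G$ is the right derivative of the minimum in (1). For $\|x_j\|\le4\sqrt n$, almost surely
$$G=\langle\hat x_j,\vartheta\rangle\,\mathrm{sign}(z_j)\,\mathbf 1\{|z_j|<e_j\}+\tfrac1{\sqrt2}\mathbf 1\{0\le e_j<|z_j|\},\tag{3}$$
and $|G|\le1$ always.

**Step 3: The law $\mu_\nu$.** The sampler accepts with probability $\alpha^{-n}\ge1/e$, and $\alpha X$ is then standard Gaussian. Let $W$ be the density of $\mathcal N(0,\gamma^2/\alpha^2)\bmod2\pi$ relative to $\mathsf U$. Its Fourier series gives $W=1+\mathcal O(e^{-\pi n})$.

If $\Psi-Y$ has conditional density $g$ relative to $\mathsf U$, given $\alpha$ and $X$, then $X_0$ has density $(g/W)(\gamma X_0/\alpha)$ relative to $\mathcal N(0,1)$. For null samples $g=1$. This proves the sampling claims of the theorem.

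For planted samples, the phase minus the noise has density
$$1+\frac{2\gamma'}{3\Omega}\sum_{k>\Omega/\gamma'}e^{-k^2\beta^2/2}\cos(ky).$$
Let $\xi=\langle x,\vartheta\rangle$ for the output $x$. Then $\frac\gamma\alpha(X_0+\langle\nu,\alpha X\rangle)=\gamma'\xi$, so
$$\frac{d\mu_\nu}{d\mathcal N}=\big(1+\mathcal O(e^{-\pi n})\big)\Big(1+\frac2{3\Omega}\,\mathbb E_{\gamma'}\sum_{k>\Omega/\gamma'}\gamma'e^{-k^2\beta^2/2}\cos(k\gamma'\xi)\Big).$$
The variable $X_0$ is drawn from a grid of spacing at most $1$, so $\mathbb E[e^{X_0^2/4}\mid X,\alpha]=\mathcal O(1)$. Hence $\mathbb Ee^{\|x\|^2/4}=\mathcal O(2^{n/2})$ under both $\mu_\nu$ and $\mathcal N$, and the region $\|x\|>4\sqrt n$ contributes negligibly.

Consequently, let $\tilde G$ be any function with $|\tilde G|\le1+\|x\|$ that agrees with $G$ almost everywhere on $\|x\|\le4\sqrt n$. Then
$$\mathbb E_{\mathcal N}G-\mathbb E_{\mu_\nu}G\approx-\frac2{3\Omega}\,\mathbb E_{\gamma'}\sum_{k>\Omega/\gamma'}\gamma'e^{-k^2\beta^2/2}\,\mathbb E_{\mathcal N}[\cos(k\gamma'\xi)\tilde G].\tag{4}$$

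**Step 4: Summing the frequencies.** Write $\bar w_j/\|\bar w_j\|=t\vartheta+\sigma\vartheta'$, where $\vartheta'\perp\vartheta$ is a unit vector and $\sigma>0$. Under $\mathcal N$, the projection of $x$ on this direction is $Z=t\xi+\sigma g$, with $\xi$ and $g$ independent standard normals. Equivalently, $\xi=tZ+\sigma Z'$ with $Z'$ standard normal and independent of $Z$. Integrating out $Z'$ shows that, for $|\psi|\le1$ and $\omega>0$,
$$|\mathbb E\,e^{\mathrm i\omega\xi}\psi(Z)|\le e^{-\sigma^2\omega^2/2},\qquad |\mathbb E\,\xi e^{\mathrm i\omega\xi}\psi(Z)|\le(1+\omega)e^{-\sigma^2\omega^2/2}.\tag{5}$$
Let $I(\omega)=\mathbb E[\sin(\omega\xi)\,\mathrm{sign}Z]$. We claim that
$$\mathbb E_{\mathcal N}G-\mathbb E_{\mu_\nu}G\approx\frac{\mathbf 1\{t>0\}I(\Omega)+\mathcal O(\beta)}{24\,\Omega\sqrt n}.\tag{6}$$

*Case $\sigma>0.1$.* By (3), we can take $\tilde G=\xi\psi_1(Z)+\psi_2(Z)$ with $|\psi_1|,|\psi_2|\le1$. By (5) and $\Omega\ge n^2$, both the right side of (4) and $I(\Omega)$ are $\approx0$.

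*Case $\sigma\le0.1$ and $t<0$.* Here $e_j\le c_j<0$, so $G=0$.

*Case $\sigma\le0.1$ and $t>0$.* Here
$$e_j\ge(t/\sqrt2-3\sigma)\|\bar w_j\|>\tfrac14\|\bar w_j\|\ge|z_j|.$$
So we can take $\tilde G=\xi\,\mathrm{sign}(Z)/(16\sqrt n)$. The expectation in (4) is then $I'(k\gamma')/(16\sqrt n)$.

Put $\kappa=\sigma/t$ and $\psi(y)=y\,\mathrm{erf}(y/\sqrt2)$, and let $\varphi$ be the normal density. The function $I'$ is the cosine transform of $\varphi(\xi)\,\kappa\psi(\xi/\kappa)$. Since $|\psi(y)|\le|y|$, $\psi'$ is bounded and $\psi''$ is integrable, the second derivative of this product has $L^1$ norm $\mathcal O(1)$, uniformly in $\kappa$. Thus $|I'(\omega)|=\mathcal O(\omega^{-2})$. Dropping the factors $e^{-k^2\beta^2/2}$ therefore changes $\sum_k\gamma'e^{-k^2\beta^2/2}I'(k\gamma')$ by
$$\mathcal O\Big(\sum_k\min\{k^{-2},\beta^2\}\Big)=\mathcal O(\beta).$$

Let $p$ be the density of $1/\gamma'$. Substituting $\omega=k\gamma'$ in each term gives
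$$\mathbb E_{\gamma'}\sum_{k>\Omega/\gamma'}\gamma'I'(k\gamma')=\int_\Omega^\infty I'(\omega)S(\omega)\,d\omega,\qquad S(\omega)=\frac1\omega\sum_kp(k/\omega).$$
The variable $1/\gamma'$ is a constant plus $n$ independent uniform variables on $[0,1/\Omega]$. Its characteristic function therefore satisfies $|\hat p(y)|\le(2\Omega/|y|)^n$. By Poisson summation, for $\omega\ge\Omega$,
$$|S(\omega)-1|\le\sum_{l\ne0}|\hat p(2\pi l\omega)|\le\sum_{l\neq0}(\pi|l|)^{-n}\le2^{-n}.$$
As $I(\infty)=0$, the integral is $\approx-I(\Omega)$. This proves (6).

For $t>0$, insert Dirichlet's integral $\mathrm{sign}Z=\frac2\pi\int_0^\infty\sin(\lambda(\xi+\kappa g))\,d\lambda/\lambda$ into $I(\Omega)$. Its partial integrals are uniformly bounded, so we may exchange it with the expectation:
$$I(\Omega)=\int_0^\infty e^{-\lambda^2\kappa^2/2}q(\lambda)\,d\lambda.\tag{7}$$
At $\kappa=0$ this reads $q_0=\mathbb E\sin(\Omega|\xi|)$, which is at most $2/\Omega$ by integration by parts. Integrating $q$ over $[\Omega-1,\Omega]$ gives $q_0\ge1/(6\Omega)$. We set
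$$\Delta=\frac{q_0}{384\,\Omega\sqrt n}=\Theta(n^{-11/2}).$$

**Step 5: The pyramid.** The vector $\bar w_j$ has the same law here as in (2). Condition on it, and let $\mathcal E$ be the event that $\vartheta$ maximizes $\langle\cdot,\bar w_j\rangle$ over $\mathcal B$. The greedy vector has inner product $\chi\mathbf 1_{\mathcal E}+1-\chi$ with $\theta$. After reweighting by $1/\chi$, its mean is $\Pr(\mathcal E)$ under the original distribution. In particular $v_\star(w)\ge0$.

If $t<0$, the point $0$ beats $\vartheta$. Let $t>0$ and $Z_i=\langle g_i,\vartheta'\rangle$. The point $b_i$ beats $\vartheta$ exactly when $Z_i/\sqrt{\Lambda_i}>1/(\lambda\kappa)$. Given $\lambda$, the number of such $i$ in the infinite sequence is Poisson with mean
$$\int_0^\infty\Pr(\lambda\kappa Z_1>\sqrt y)\,dy=\lambda^2\kappa^2/2 .$$

Keeping only $20n^2$ points makes no difference if $\max_iZ_i/\sqrt{\Lambda_i}$ is attained among them. This holds outside the following three events.

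- No $i$ has $\Lambda_i\le5n$ and $Z_i\ge1$. This has probability $e^{-5n\Pr(Z_1\ge1)}\le2^{-n}$.
- $\Lambda_{20n^2}<10n^2$. This has probability at most $2^{-n}$.
- Some $i$ has $\Lambda_i\ge10n^2$ and $Z_i\ge\sqrt{\Lambda_i/(5n)}$. This has probability at most $\int_{10n^2}^\infty e^{-y/(10n)}dy=10ne^{-n}$.

The exceptional case $\mathcal B=\{\vartheta,0\}$ also has probability $\approx0$. By (7),
$$\Pr(\mathcal E)\approx\mathbf 1\{t>0\}\,I(\Omega)/q_0 .$$
Together with (2) and (6), this gives (G3) with $\zeta=\beta+2^{-n/2}$ for almost every $w$.

**Step 6: Ties.** Fix any $w$ and let $D=\dim E$. Choose $w^{(k)}$ in the full-measure set above, within distance $k^{-D-1}$ of $w+(k^{-1},\dots,k^{-D})$. For each finite menu, $M[w^{(k)}]=M[w]$ for all large $k$. Bounded convergence extends (G3) and $v_\star\ge0$ to $w$. ∎

## C Proof of Theorem 2

The parameters satisfy
$$2n\le\rho L\le2n+1,\qquad(\bar\rho-\rho)L=\mathcal O(n^{-1/2}),\qquad U_L\ge(1+\rho)^{L-1}\ge2^{2n-1}.\tag{8}$$

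**Step 1: Successors lie in $\mathcal R_{h+1}$.** For small scores, this holds because the inserted vector is light. For large scores, let $m\in M_\star$. By (G2),
$$\|\tfrac13\theta_{h+1}+\rho m\|^2\le\tfrac19+\tfrac23\rho+K^2\rho^2\le(\tfrac13+\bar\rho)^2 .$$
Under any secret, the new score thus lies between $(\frac13-\bar\rho)u\ge0$ and $(1+\bar\rho)u+1\le U_{h+1}$. The new entries have norm at most $2+u\le2U_{h+1}$.

**Step 2: One greedy step.** The records in a generated state at step $h+1$ differ only in slot $h+1$. A greedy policy therefore selects through the part $w_{h+1}\in E$ of its parameter in that slot. The maximizer over a sum of sets is the sum of the maximizers. So the expected next score is
$$u+v_0+\tfrac uR(v_1-v_0)\quad\text{if }u\le R,\qquad u+v_0+\rho uv_\star\quad\text{if }u>R,$$
with all functions evaluated at $w_{h+1}$ for the key $\theta_{h+1}$. By (G3), in both cases
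$$\big|\mathbb E[u_{h+1}\mid\mathbf m]-(1+\rho v_\star)u-v_0\big|\le\zeta.\tag{9}$$

**Step 3: Realizability.** Set $\alpha_L=0$, $\alpha_L'=1$, and
$$\alpha_h=\alpha_{h+1}+\alpha'_{h+1}v_0(w_{h+1}),\qquad\alpha'_h=\alpha'_{h+1}\big(1+\rho v_\star(w_{h+1})\big).$$
Since $v_0,v_\star\in[0,1]$, we have $0\le\alpha_h\le\sum_{k>h}\alpha'_k\le U_L$ and $\alpha'_hU_h\le U_L$. Backward induction with (9) gives
$$|U_LQ_h-\alpha_h-\alpha'_hu|\le\zeta\sum_{k>h}\alpha_k'\le\zeta U_L .$$
So $Q_h$ is within $\zeta$ of the linear function with parameter $\sqrt{4H+1}\,(\alpha_h,\alpha'_hU_h\boldsymbol\theta)/U_L$. Its norm is at most $\sqrt{(4H+1)(H+1)}\le3H$. At step $H$, $Q_H$ is the first feature.

**Step 4: The optimal value.** Take $w_h=\theta_h$. By (9), $\mathbb Eu_{h+1}\ge(1+\rho)\mathbb Eu_h+0.7-\zeta$. With (8),
$$V^\star\ge(0.7-\zeta)\Big(\frac{1+\rho}{1+\bar\rho}\Big)^L\ge\frac23 .$$

**Step 5: Anchors.** Let $\mathbf 1_0$ be the unit vector of slot $0$, and let $\mathbf 1_i$ range over the coordinate vectors of slots $1,\dots,h$. The records $0$, $\frac{U_h}2\mathbf 1_0$ and $\frac{U_h}2(\mathbf 1_0+\mathbf 1_i)$ lie in $\mathcal R_h$. Coordinates of $\mathbf m/U_h$ are at most $2$ in absolute value. So every feature is a combination of theirs with $\ell^1$ norm at most $1+8(d-1)$. At step $H$, use *win*. ∎

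## D Proofs of Theorems 3 and 4

The bounds on $d$ and $H$ follow from Theorem 1 and Section 3.2. For the lattice gadget, a generated state has $\mathcal O(n^2N^3)=\mathcal O(n^{21.5})$ records. We restrict to lists of this length, padded by repetition.

Run a successful learner, followed by one episode of its output policy, with at most $T$ queries in total. By Theorem 2, *win* is reached with probability at least $\frac23(\frac23-\frac12)=\frac19$.

**Step 1: Winning requires an overflow.** A chosen record *overflows* if the loads of its entries $m_h$ on the blocks $j_h$ sum to more than $R$. Before the first overflow, induction shows that every chosen record has $m_0=0$, light entries and score at most $R$. Only small-score transitions occur, and each final transition wins with probability at most $R/U_L\le2^{-n}$.

Define the *stopped experiment* by making all final transitions lose and halting at the first overflow. Coupling it with the true run shows that its overflow probability satisfies
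$$p_{\rm real}\ge\tfrac19-T2^{-n}.$$

**Step 2: Without information, overflows are rare.** Define the *null experiment* in the same way, but with every menu equal to $C$ for the cap gadget, or drawn from $\mathcal G_\varnothing$ for the lattice gadget. If it is run without halting, the learner's view is independent of the secret.

Given that view, the loads of a chosen record on $j_1,\dots,j_L$ are independent variables in $[0,1]$, with total mean at most $2L/N=R/6$. By Chernoff's bound, the record overflows with probability at most $(e/6)^R\le2^{-n}$. Thus $p_{\rm null}\le T2^{-n}$, and
$$p_{\rm real}-p_{\rm null}\ge\tfrac19-2T2^{-n}.\tag{10}$$

**Step 3: Proof of Theorem 3.** Couple the two experiments. They agree until, in the null experiment, a point $m\in C$ submitted or returned in some slot $h$ has $\langle m,\theta_h\rangle>0.9$.

This requires the last $n$ coordinates of block $j_h$ of $m$ to have inner product above $1/4$ with $\nu_h$. In the null experiment $m$ is independent of $\theta_h$. The standard spherical cap bound gives probability at most $e^{-n/32}$ per query. With (10), we obtain $\frac19\le3Te^{-n/32}$. ∎

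**Step 4: Proof of Theorem 4.** Let $p^{(k)}$ be the overflow probability of the stopped experiment in which slots $h\le k$ use the true menus and slots $h>k$ use $\mathcal G_\varnothing$. Then $p^{(L)}=p_{\rm real}$ and $p^{(0)}=p_{\rm null}$.

The distinguisher draws $k\in[L]$ uniformly, all indices $j_h$, and the vectors $\nu_h$ for $h<k$. It simulates the experiment as follows.

- Slots $h<k$ are generated from the known keys.
- Slots $h>k$ are generated from $\mathcal G_\varnothing$.
- For slot $k$, the current score $u\le R$ involves only known keys. The distinguisher sets $b=1$ with probability $u/R$, and $b=0$ otherwise. It runs the sampler for $\mathcal G_b$ on fresh challenge samples.

It outputs "planted" if an overflow occurs, which it can check from the indices $j_h$.

On planted samples, this happens with probability $p^{(k)}$. On null samples, the probability is within $T2^{-n}$ of $p^{(k-1)}$, by Theorem 1(b). Averaging over $k$ and using (10), the advantage is at least
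$$\frac{1/9-2T2^{-n}}L-T2^{-n}\ge\frac1{10H}.\qquad∎$$

## E Proofs of Propositions 1 and 2

We use a standard consequence of the performance difference identity. A policy that is greedy at every step for a function within $\eta$ of its own $Q_h$ is $2H\eta$-optimal.

### E.1 Proposition 1

Let $\eta=\epsilon/(10C_0H)$ and proceed from $h=H$ to $h=1$. By rollouts of the greedy policy already fixed for later steps, estimate $Q_h$ at the anchors within $\eta$. Choose $w_h$ by linear programming to minimize the largest deviation from these estimates.

At the anchors, $\langle\phi_h,w_h\rangle$ is within $2(\eta+\zeta)$ of the linear function from Assumption 1. It is therefore within $2C_0(\eta+\zeta)+\zeta\le\epsilon/(2H)$ of $Q_h$ everywhere. Hoeffding's inequality bounds the number of rollouts. ∎

### E.2 Proposition 2

All parameters below have norm at most $B$, and $\phi_{H+1}=0$. Let $a_v(s)$ be the action that is greedy for $v$, and define
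$$\mathcal D_h(\pi;\theta,v,w')=\mathbb E^\pi\big[\langle\phi_h(s_h,a_h),\theta\rangle-r_h-\langle\phi_{h+1}(s_{h+1},a_v(s_{h+1})),w'\rangle\big].$$

**The learner.** It runs $J$ rounds with $\eta=\epsilon/(50HJ)$, and we assume $\zeta\le\eta/4$. In round $i$, it chooses $w^i$ to maximize the estimate of $\mathbb E\max_a\langle\phi_1(s_1,a),w_1\rangle$, and sets $\pi^i=\pi_{w^i}$. The maximization is subject to estimated versions of two constraints, for every $h$:

1. $|\mathcal D_h(\pi^l;w_h,w_{h+1},w_{h+1})|\le\eta$ for all $l<i$.
2. For each $k<i$, some $\theta$ satisfies $|\mathcal D_h(\pi^l;\theta,w^k_{h+1},w_{h+1})|\le\eta$ for all $l<i$.

The integrands are Lipschitz in the free parameters. Polynomially many fresh episodes per round therefore estimate all these quantities uniformly within $\eta/2$. In particular, $w^i$ satisfies the true constraints with $2\eta$.

Define $w^\star$ backwards, taking $w_h^\star$ to be the parameter of $Q_h^{\pi_{w^\star}}$. This policy is $2H\zeta$-optimal. Moreover $w^\star$ is feasible. For the second constraint, apply Assumption 1 to the policy that uses $w_{h+1}^k$ at step $h+1$ and $w^\star$ afterwards.

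If $\pi^i$ is not $\epsilon/2$-optimal, optimism and telescoping give a step $h$ with
$$\mathcal D_h(\pi^i;w^i_h,w^i_{h+1},w^i_{h+1})\ge\epsilon/(4H).$$
Charge the round to that step.

**Counting the rounds charged to $h$.** Call a vector in a sequence *new* if it is not within $\eta/B$ of a combination of its predecessors with coefficients of Euclidean norm at most one. Each new vector $g$ at least doubles the determinant of $(\eta/B)^2I+\sum gg^\top$, where the sum is over the new vectors so far. So a sequence in $\mathbb R^{d+1}$ with norms at most $3\sqrt J$ has $\mathcal O(d\log(BJ/\eta))$ new vectors.

Let $x^l=\mathbb E^{\pi^l}\phi_h$. Suppose round $i$ is charged to $h$ and $x^i$ is not new, with coefficients $c_l$. Consider the affine function
$$\ell_i(w')=\mathcal D_h(\pi^i;0,w^i_{h+1},w')-\sum_{l<i}c_l\,\mathcal D_h(\pi^l;0,w^i_{h+1},w').$$
Replacing $0$ by any $\theta$ changes it by at most $\eta$. The two constraints then give
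$$\ell_i(w^i_{h+1})\ge\frac\epsilon{4H}-3\sqrt J\eta,\qquad|\ell_i(w^k_{h+1})|\le5\sqrt J\eta\quad\text{for }k>i .$$
If the coefficient vector of $\ell_i$ were not new among those of earlier such rounds, we would have $|\ell_i(w^i_{h+1})|\le5J\eta+2\eta$. This contradicts the choice of $\eta$.

Every charged round thus contributes a new vector to one of two sequences. At most $\mathcal O(dH\log(BJ/\eta))$ rounds are charged in total. Choose $J=\tilde{\mathcal O}(dH)$ larger than this. Then some $\pi^i$ is $\epsilon/2$-optimal, and Monte Carlo evaluation selects an $\epsilon$-optimal policy. ∎
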